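\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\cut}{\mathbf{cut}}
\newcommand{\vol}{\mathbf{vol}}
\newcommand{\Ov}{\mathcal{O}_R}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Rounds versus Explored Volume in\\ Exact Flow-Based Local Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strongly-local flow-based clustering methods read a graph in rounds. They solve a cut problem on the part seen so far, and then fetch the adjacency lists of some nodes on its boundary. For a seed set of volume $N$ and locality parameter $\varepsilon$, the meta-procedure of Veldt, Klymko, and Gleich explores volume at most $N/\varepsilon$ outside the seed set, in at most $N/\varepsilon$ rounds. We study how far these bounds can be improved by exact algorithms that access a graph in this way. Suppose the optimal objective value is at least $\alpha$, where $8/N\le\alpha\le 1/4$ and $\alpha\varepsilon\le 1/32$. Our first contribution is a set of lower bounds. Over all instances, volume $(1-o(1))N/\varepsilon$ is necessary. For fixed $\alpha$ and $\varepsilon$, the meta-procedure can take $\Omega(N)$ rounds, and every deterministic algorithm with its volume bound needs $\Omega(\sqrt N)$. With volume $(1+\eta)N/\varepsilon$, where $0<\eta\le 1$ and $\alpha N\ge(\eta\alpha\varepsilon)^{-4}$, deterministic algorithms need $\Omega(\log(\alpha N)/(\eta\alpha\varepsilon))$ rounds. Our second contribution is an algorithm that matches this last bound, and a randomized variant that escapes the tradeoff. The variant is always exact, and in expectation it explores volume at most $N/\varepsilon$ in $O(\log(\alpha N)/(\alpha\varepsilon))$ rounds. This number of rounds is optimal even if the volume is unlimited.
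\end{abstract}

\section{Introduction}
In local graph clustering one looks for a well-separated set of nodes near a seed set $R$, ideally without reading most of the graph. Flow-based methods do this by exactly minimizing a version of conductance that is biased towards $R$~\cite{AL08,LR04,OZ14,VGM16}. The \alg{FlowSeed} method of Veldt, Klymko, and Gleich~\cite{VKG19} handles a generalization of these objectives in which leaving out a seed can be penalized or forbidden.

\alg{FlowSeed} is local because of a simple meta-procedure. It solves a minimum cut problem on the edges seen so far, fetches the adjacency lists of the new nodes on the source side, and repeats. Write $N=\vol(R)$ and let $\varepsilon$ be the locality parameter. The analysis in~\cite{VKG19} shows that the nodes fetched outside $R$ have volume at most $N/\varepsilon$. Closely related schemes are used in \alg{SimpleLocal}~\cite{VGM16} and in local hypergraph clustering~\cite{VBK20}.

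Much less is known about the number of rounds of fetching. Each round of the meta-procedure costs a minimum cut computation. When the graph is stored remotely, each round is also a batch of requests that must be answered before the algorithm can continue. The existing bound of $O(N/\varepsilon)$ rounds comes from observing that every round makes some progress~\cite{VGM16}. This leaves open whether so many rounds can occur, whether another rule for growing the subgraph would do better, and whether using fewer rounds requires exploring more of the graph.

\paragraph{Our Contributions}
We first prove lower bounds, which are summarized in Table~\ref{tab:results}. The volume bound $N/\varepsilon$ is optimal, including its leading constant. The meta-procedure can spend a linear number of rounds fetching nothing but neighbors of $R$, even when $\varepsilon$, the optimal value, and the maximum degree are bounded by and away from constants. No deterministic rule avoids a slowdown of this kind: if the volume may exceed $N/\varepsilon$ only by a factor $1+\eta$, the number of rounds grows like $1/\eta$. For $\eta=0$ it is polynomial in $N$. When $\varepsilon\ge2$ it is $\Omega(N/\varepsilon)$, so in that range the meta-procedure is optimal among deterministic algorithms with its volume bound.

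We then give an algorithm that fetches a node once the flow it sends to the sink reaches a threshold. A fixed threshold matches the deterministic lower bound for $\eta>0$ and large $N$. Independent uniform thresholds remove the factor $1/\eta$ altogether. In expectation, the resulting algorithm attains the optimal volume and the optimal order of rounds at the same time. All of our results hold with or without seed exclusion penalties.

\begin{table}[h]
\caption{Worst-case number of rounds on instances with seed volume $N$ and optimal value at least $\alpha$. Here $\alpha\le1/4$, $\alpha\varepsilon\le1/32$, $0<\eta\le1$, and $N$ is large in terms of these parameters.}
\label{tab:results}
\centering
\begin{tabular}{llll}
\toprule
Algorithm & Explored volume & Rounds & Result\\
\midrule
one call of the meta-procedure & $N/\varepsilon$ & $\Theta(N)$ for fixed $\alpha,\varepsilon$ & Thm.~\ref{thm:meta}\\
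any deterministic & $N/\varepsilon$ & $\Omega(\sqrt{\alpha N})$ & Thm.~\ref{thm:det}\\
best deterministic & $(1+\eta)N/\varepsilon$ & $\Theta(\log(\alpha N)/(\eta\alpha\varepsilon))$ & Cor.~\ref{cor:tight}\\
best randomized (in expectation) & $N/\varepsilon$, or unlimited & $\Theta(\log(\alpha N)/(\alpha\varepsilon))$ & Cor.~\ref{cor:tight}\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Related Work}
Throughout, $G=(V,E)$ is a connected simple graph without weights, and $d_v$ is the degree of $v$. We write $\vol(S)=\sum_{v\in S}d_v$, let $e(X,Y)$ be the number of edges between disjoint sets $X$ and $Y$, and set $\cut(S)=e(S,V\setminus S)$.

\subsection{Seed-Penalized Conductance}
An instance consists of $G$, a seed set $R$ of volume $N$, a parameter $\varepsilon\ge N/\vol(V\setminus R)$, a set $R_s\subseteq R$ of mandatory seeds, and penalties $p_r\ge0$ for $r\in R$. Following~\cite{VKG19}, define
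\[
\Ov(S)=\vol(R\cap S)-\varepsilon\,\vol(S\setminus R)-\sum_{r\in R\setminus S}p_rd_r .
\]
Let $\pi_R(S)=\cut(S)/\Ov(S)$ if $\Ov(S)>0$ and $R_s\subseteq S$, and let $\pi_R(S)=\infty$ otherwise. With $R_s=\emptyset$ and no penalties, this is the local conductance of~\cite{AL08,OZ14,VGM16}. We denote the minimum of $\pi_R$ by $\pi^*$. Since $G$ is connected, $\Ov\le N$, and neither $\Ov(\emptyset)$ nor $\Ov(V)$ is positive, we have $\pi^*\ge1/N$.

\subsection{The Local Min-Cut Meta-Procedure}
\label{sec:meta}
For $A\supseteq R$ and $\lambda>0$, let $H(A,\lambda)$ be the following network on $V\cup\{s,t\}$:
\begin{itemize}
\item every edge of $G$ with an endpoint in $A$ has capacity $1/\lambda$ in either direction;
\item every $r\in R$ has an arc from $s$ of capacity $(1+p_r)d_r$, or $\infty$ if $r\in R_s$;
\item every $v\notin R$ has an arc to $t$ of capacity $\varepsilon d_v$.
\end{itemize}
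This is the local cut graph of~\cite{VKG19} with capacities divided by $\lambda$. Let $\cut_A(S)$ count the edges leaving $S$ that have an endpoint in $A$. For $S\supseteq R_s$, the cut with source side $S\cup\{s\}$ has capacity
\begin{equation}
\label{eq:F}
F_{A,\lambda}(S)=\cut_A(S)/\lambda-\Ov(S)+N.
\end{equation}
In particular, $F_{V,\lambda}(S)<N$ if and only if $\pi_R(S)<\lambda$.

The meta-procedure~\cite[Algorithm~2]{VKG19} starts with $A=R$ and computes a minimizer $S$ of $F_{A,\lambda}$. If $S\not\subseteq A$, it adds $S$ to $A$ and repeats. If $S\subseteq A$, it stops, and then $F_{A,\lambda}(S)=\min F_{V,\lambda}$~\cite[Lemma~3]{VKG19}. When $\lambda$ is the score of some set, the proof of~\cite[Theorem~4]{VKG19} gives $\vol(A\setminus R)\le N/\varepsilon$. \alg{FlowSeed} calls the meta-procedure first with $\lambda=\pi_R(R)$, and again with the score of each improved set.

\subsection{Rounds and Explored Volume}
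Our model gives an algorithm the same access to $G$ that the meta-procedure uses. \emph{Opening} a node reveals its neighbors and their degrees. Initially the parameters are known and the seeds are open. In one \emph{round}, the algorithm opens any set of nodes that are adjacent to nodes already open. It has no other access to $G$, and computation between rounds is free. The \emph{explored volume} is the total degree of the opened nodes outside $R$.

An algorithm is \emph{exact} if it always returns a minimizer of $\pi_R$ together with $\pi^*$. We prove our lower bounds for an easier task. A \emph{decider} is an algorithm that always correctly reports whether $R$ is optimal, that is, whether $\pi^*=\pi_R(R)$. Every exact algorithm is a decider, and so is the first call of the meta-procedure. We call a pair of positive numbers $(\alpha,\varepsilon)$ \emph{admissible} if $\alpha\le1/4$ and $\alpha\varepsilon\le1/32$. For example, the value $\varepsilon=0.1$ used in the experiments of~\cite{VKG19} is admissible with every $\alpha\le1/4$.

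\subsection{Other Localized Flow Methods}
Orecchia and Zhu~\cite{OZ14} localize a flow computation by opening a node only when its sink arc is saturated. \alg{SimpleLocal}~\cite{VGM16} combines this rule with repeated exact flow computations, and our algorithm modifies that scheme. Orecchia and Zhu also show that $O(\log(N/\varepsilon)/\lambda)$ blocking flows give either a maximum flow or a set of conductance $O(\lambda)$. That guarantee is approximate, whereas our bounds concern exact minimization. The survey~\cite{FLGM23} covers these methods in detail. We do not know of an earlier tradeoff between rounds and explored volume for this problem.

Two ingredients of our upper bounds have precedents. Geometric decay of unrouted flow is in the spirit of the level-cut arguments in~\cite{OZ14,SW19}. Comparing a growing fractional value with a fixed random threshold is a standard rounding device for online algorithms~\cite{AAABN06}.

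\section{A Family of Hard Graphs}
Each lower bound uses two graphs that are difficult to tell apart, in only one of which $R$ is optimal. In this section we describe their building blocks and settle the volume question.

\subsection{The Seed Cycle}
Let $M\ge3$ and $N\ge3M$ be integers of the same parity. We take $R$ to induce a cycle on $\ell=(N-M)/2\ge M$ nodes. Node $j$ of the cycle has one edge leaving $R$ if $\lfloor jM/\ell\rfloor>\lfloor(j-1)M/\ell\rfloor$, and none otherwise. We call these $M$ edges \emph{seed edges}. Then $\vol(R)=N$ and $\pi_R(R)=M/N$. Set
\[
\sigma=\varepsilon M/N .
\]
The next lemma shows that penalties play no role in our examples, so all of our lower bounds hold for every choice of $R_s$ and $(p_r)$.

\begin{lemma}
\label{lem:seed}
The seed cycle $R$ is optimal if and only if every $X\subseteq V\setminus R$ satisfies
\begin{equation}
\label{eq:hall}
e(X,R)\le\sigma\,\vol(X)+e\bigl(X,V\setminus(R\cup X)\bigr).
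\end{equation}
\end{lemma}
\begin{proof}
Let $\phi=M/N$ and $h(S)=\cut(S)-\phi\,\Ov(S)$. The set $R$ is optimal if and only if $h(S)\ge0$ for all $S\supseteq R_s$, and \eqref{eq:hall} says that $h(R\cup X)\ge0$. It is therefore enough to show that $h(S\cup R)\le h(S)$. With $Y=R\setminus S$,
\[
h(S\cup R)-h(S)\le e(Y,V\setminus R)-e(Y,R\setminus Y)-\phi\,\vol(Y).
\]
The right side is zero if $Y=R$. Otherwise it is a sum over the maximal arcs of $Y$, where an arc with $j$ nodes and $k$ seed edges contributes $k-2-\phi(2j+k)$. We have $k\le jM/\ell+1$ and $(1-\phi)M/\ell=2\phi$. Hence $(1-\phi)k\le2\phi j+1$, and each contribution is negative.
\end{proof}

We will verify \eqref{eq:hall} by giving a \emph{routing}. In a routing, one unit of flow enters along each seed edge, each edge outside $R$ carries at most one unit, and all the flow is absorbed, with at most $\sigma d_v$ absorbed at each $v\notin R$. The flow that enters $X$ from $R$ must be absorbed in $X$ or leave it, so a routing implies \eqref{eq:hall}.

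A \emph{drain} is a pendant path of $\lceil N+N/\varepsilon\rceil$ new nodes, attached by one edge. It can absorb one unit because $N/\varepsilon\ge1/\sigma$. Every graph below contains a drain, which ensures that $\varepsilon\ge N/\vol(V\setminus R)$.

\subsection{Optimality of the Volume Bound}
\begin{theorem}
\label{thm:volume}
For every fixed $\varepsilon>0$ there are instances with $N\to\infty$ on which every decider, deterministic or randomized, explores volume at least $(1-o(1))N/\varepsilon$.
\end{theorem}
\begin{proof}
Take $n\ge\max\{3,3/\varepsilon\}$ and $M=n+1$. Let $N$ be the least integer greater than $\varepsilon n(n+1)$ with the parity of $M$, so that $N>3M$. One seed edge leads to a drain, and the others lead to the distinct nodes of an $n$-clique $K$. Clique nodes have degree $n$, and $1-2/N\le\sigma n<1$. Thus $X=K$ violates \eqref{eq:hall}, and $R$ is not optimal.

Suppose an algorithm stops with two nodes $u,v\in K$ unopened. Delete the edge $uv$ and attach one drain to $u$ and one to $v$. Nothing the algorithm has seen changes. After absorbing $\sigma n$, each clique node has a surplus of at most $2/N\le1/n$. Node $v$ sends its surplus to its own drain, and the other nodes send theirs to the drain of $u$. This is a routing, so $R$ is now optimal.

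A decider must therefore open at least $n-1$ clique nodes. Their volume is at least $n(n-1)$, while $N/\varepsilon\le n(n+1)+2/\varepsilon\le n(n+2)$.
\end{proof}

\subsection{Chains}
A chain carries a surplus of flow through many layers and absorbs a little of it in each. It narrows as the surplus shrinks, which keeps the absorption slow.

Fix integers $b,J\ge1$ and a real number $0<\delta\le1/8$. Put $w=b(b+1)$ and $u=(b+1)\delta\le w/8$. A \emph{block} is a set of $b+1$ nodes. To \emph{link} two blocks is to join them by a complete bipartite graph minus a perfect matching. A link has $w$ edges, with $b$ at each node.

Layer $i$ of the chain consists of $m_i$ blocks and has an associated number $a_i$, which will be the flow arriving at each of its blocks. Layer $1$ has $m_1=2^J$ blocks, each a clique, and $a_1=w$. Each of its nodes receives $b$ seed edges, called \emph{entry edges}, for a total of $2^Jw$. Given layer $i$, we continue as follows.
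\begin{itemize}
\item If $a_i-u>w/2$, set $m_{i+1}=m_i$ and $a_{i+1}=a_i-u$. Each new block is a clique and is linked to its own block of layer $i$.
\item If $a_i-u\le w/2$ and $m_i>2$, set $m_{i+1}=m_i/2$ and $a_{i+1}=2(a_i-u)$. Each new block is an independent set and is linked to its own pair of blocks of layer $i$.
\item If $a_i-u\le w/2$ and $m_i=2$, the chain is complete, and we set $T=i$.
\end{itemize}
We may end the chain at any layer $i\le T$ in one of two ways. In the \emph{drained} ending, each node of layer $i$ receives $b$ drains. In the \emph{sealed} ending, the blocks of layer $i$ are linked to each other in pairs. With either ending, every chain node meets exactly $3b$ of the edges described.

\begin{lemma}
\label{lem:chain}
The complete chain has $T\ge Jb/(4\delta)$ layers and fewer than $2^Jw/\delta$ nodes. Suppose $G$ is built from a seed cycle and a chain ended at some layer, in such a way that for some $c\in\{0,1\}$:
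\begin{enumerate}
\item[(a)] every chain node has $c$ additional seed edges, and $\sigma(3b+c)=c+\delta$;
\item[(b)] at least one seed edge remains, and each remaining seed edge leads to its own drain, or to its own node of degree at least $1/\sigma$ whose other edges lead to drains.
\end{enumerate}
Then $R$ is optimal if the ending is drained, and is not optimal if the ending is sealed.
\end{lemma}
\begin{proof}
By induction $w/2<a_i\le w$, and just after a halving $a_i>w-2u\ge3w/4$. Each of the $J$ values $2^J,\dots,2$ of $m_i$ therefore lasts for at least $w/(4u)=b/(4\delta)$ layers. In both continuing cases $m_{i+1}a_{i+1}=m_ia_i-m_iu$. So the set $X_i$ of nodes in layers $1,\dots,i$ satisfies
\begin{equation}
\label{eq:size}
\delta|X_i|=u\sum_{j\le i}m_j=2^Jw-m_i(a_i-u)<2^Jw .
\end{equation}
This proves the first claim.

If the chain is sealed at layer $i$, all edges leaving $X_i$ go to $R$. By \eqref{eq:size},
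\[
e(X_i,R)=2^Jw+c|X_i|>(c+\delta)|X_i|=\sigma\,\vol(X_i),
\]
which violates \eqref{eq:hall}.

If the chain is drained, let every chain node absorb the $c$ units from its additional seed edges and $\delta$ more. Each block of layer $j$ receives $a_j$ units along its entry edges or backward links, divided evenly among its nodes. It forwards $a_j-u\in(0,w]$ units, divided evenly among its $w$ outgoing edges. No edge carries more than one unit, and the drains absorb what leaves the last layer. By (b), the unit on each remaining seed edge can also be absorbed. This is a routing.
\end{proof}

\section{Lower Bounds on the Number of Rounds}
We use chains in three ways. A chain leading away from $R$ delays every algorithm. A much longer chain, placed among the neighbors of $R$, delays the meta-procedure. Choosing that placement adaptively delays every deterministic algorithm with a tight volume budget.

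\subsection{Algorithms with Unlimited Volume}
\begin{theorem}
\label{thm:any}
Let $(\alpha,\varepsilon)$ be admissible and $\alpha N\ge8$. There is an instance with seed volume $N$, maximum degree $3$, and $\pi^*\ge\alpha$ on which every decider, deterministic or randomized, takes at least $\log_2(\alpha N/4)/(16\alpha\varepsilon)$ rounds.
\end{theorem}
\begin{proof}
Let $M\in[\alpha N,\alpha N+2)$ have the parity of $N$, so that $M\le\frac54\alpha N\le N/3$. Take $b=1$, $c=0$, and $\delta=3\sigma\le4\alpha\varepsilon\le1/8$. Let $J$ be the largest integer with $2^{J+1}<M$. Then $J\ge\log_2(\alpha N/4)\ge1$. Attach the complete chain to the seed cycle and lead the remaining seed edges to drains.

By Lemma~\ref{lem:chain}, the two endings require different answers, and the drained ending has $\pi^*=M/N\ge\alpha$. The graphs look the same until a node of layer $T$ is opened. That layer is at distance $T$ from $R$, so this takes at least $T\ge J/(4\delta)\ge J/(16\alpha\varepsilon)$ rounds.
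\end{proof}

\subsection{A Linear Lower Bound for the Meta-Procedure}
We now give every chain node a seed edge of its own, which almost fills its capacity to absorb flow. The chain then absorbs its surplus very slowly. The following lemma lets us prescribe the remaining capacity $\delta$ for any given $\varepsilon$.

\begin{lemma}
\label{lem:tune}
Let $(\alpha,\varepsilon)$ be admissible, and let $b$ be the largest integer with $d:=3b+1\le1/(\alpha\varepsilon)$. Then $b>1/(4\alpha\varepsilon)$ and $8w\le1/(\alpha\varepsilon)^2$. For every $\delta_0\in[2/(\alpha N),1/16]$ there is an integer $M\in[\alpha N,N/3]$ with the parity of $N$ such that $\sigma d=1+\delta$ for some $\delta\in[\delta_0,2\delta_0]$.
\end{lemma}
\begin{proof}
We have $3b+4>1/(\alpha\varepsilon)\ge32$. This gives $4b>1/(\alpha\varepsilon)$ and $d>29/(32\alpha\varepsilon)$. Also $d^2-8w=(b-1)^2\ge0$. Let $M$ be the least integer with the parity of $N$ for which $\varepsilon dM/N\ge1+\delta_0$. Raising $M$ by two raises the left side by at most $2/(\alpha N)\le\delta_0$, so $\delta\le2\delta_0$. Finally, $M/N=(1+\delta)/(\varepsilon d)$ lies between $\alpha$ and $\frac98\cdot\frac{32}{29}\alpha<\frac13$.
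\end{proof}

Given these parameters and $J$, a \emph{pool} is a set of $M-2^Jw$ nodes, each with one seed edge. We place a chain on some of the pool nodes, using the other $2^Jw$ seed edges as entry edges. Every pool node outside the chain receives $3b$ drains. All pool nodes then have degree $d$. As long as one of them is outside the chain, Lemma~\ref{lem:chain} applies with $c=1$.

\begin{theorem}
\label{thm:meta}
Let $(\alpha,\varepsilon)$ be admissible and $\alpha^3\varepsilon^2N\ge8$. There is an instance with seed volume $N$, maximum degree at most $1/(\alpha\varepsilon)$, and $\pi^*\ge\alpha$ on which the first call of the meta-procedure spends at least $\alpha^2\varepsilon N/16$ rounds opening only neighbors of $R$. This holds however ties between minimum cuts are broken.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:tune} with $\delta_0=1/(2\alpha^3\varepsilon^2N)$, and take $J=1$. Then $\delta\ge4w/M$. The complete chain has fewer than $2w/\delta\le M/2$ nodes, so it fits in the pool of $M-2w>M/2$ nodes with some left over. It has $T\ge b/(8\delta_0)\ge\alpha^2\varepsilon N/16$ layers. We use the drained ending, so $\pi^*=M/N\ge\alpha$.

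The first call has $\lambda=M/N$. If a node $v\notin R$ meets fewer than $\sigma d_v$ edges of $G$ in $H(A,\lambda)$, removing it from a set strictly decreases \eqref{eq:F}. Such a node belongs to no minimizer. Suppose that $i\le T$ and that $A\setminus R$ lies in the first $i-1$ layers. A pool node outside the first $i$ layers then meets one such edge, and $1<\sigma d$. A drain node meets none. By induction, round $i$ opens nodes only in the first $i$ layers.

If the call stopped before opening a node of layer $T$, the same run would be valid for the sealed ending. The two graphs would then have the same value of $\min F_{V,\lambda}$. By Lemma~\ref{lem:chain}, this value is $N$ for the drained ending and less than $N$ for the sealed one. Hence the call takes at least $T$ rounds.
\end{proof}

For fixed $\alpha$ and $\varepsilon$ this matches the upper bound of $N/\varepsilon$ rounds. It also means that an implementation which scans the local graph once per round takes $\Omega(N^2)$ time, even with warm starts. The same proof applies to procedures that open a node only when its sink arc in $H(A,\lambda)$ is saturated, since this too requires $\sigma d_v$ edges.

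\subsection{Deterministic Algorithms with a Volume Budget}
An algorithm could defeat the previous example by opening the entire pool at once. However, the pool can be made slightly too large to afford. An adversary can then hide each new layer among the nodes that the algorithm has left unopened.

\begin{theorem}
\label{thm:det}
Let $(\alpha,\varepsilon)$ be admissible, $0<\eta\le1/32$, and $\eta^2\alpha^3\varepsilon^2N\ge1$. Every deterministic decider that always explores volume at most $(1+\eta)N/\varepsilon$ takes at least
\[
\frac{\log_2(2\eta^2\alpha^3\varepsilon^2N)}{64\,\eta\alpha\varepsilon}
\]
rounds on some instance with seed volume $N$, maximum degree at most $1/(\alpha\varepsilon)$, and $\pi^*\ge\alpha$. In particular, if $\alpha^3\varepsilon^2N\ge1024$, a deterministic decider with volume at most $N/\varepsilon$ needs $\sqrt{\alpha N}/64$ rounds on some such instance.
\end{theorem}
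\begin{proof}
The second statement follows from the first with $\eta=(\alpha^3\varepsilon^2N)^{-1/2}$. We prove the first.

\paragraph{Choosing the Parameters.}
The hypotheses imply $\eta\alpha N\ge1$, so Lemma~\ref{lem:tune} applies with $\delta_0=2\eta$ and gives $\delta\in[2\eta,4\eta]$. Let $J$ be the largest integer with
\begin{equation}
\label{eq:J}
2^Jw\le\delta^2M/8 .
\end{equation}
Since $\delta^2M/(8w)\ge4\eta^2\alpha^3\varepsilon^2N$, we have $J\ge\log_2(2\eta^2\alpha^3\varepsilon^2N)\ge1$. The chain has $T\ge Jb/(4\delta)\ge J/(64\eta\alpha\varepsilon)$ layers, so it suffices to force $T$ rounds.

\paragraph{Counting Unopened Nodes.}
Pool nodes have degree $d$. The number of them that the algorithm can afford to open is at most
\[
\frac{(1+\eta)N}{\varepsilon d}=\frac{1+\eta}{1+\delta}\,M\le\frac{1+\delta/2}{1+\delta}\,M\le\Bigl(1-\frac\delta4\Bigr)M .
\]
By \eqref{eq:J}, the number left unopened is at least
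\[
\frac{\delta M}{4}-2^Jw\ \ge\ \frac{2\cdot2^Jw}{\delta}-2^Jw\ \ge\ \frac{2^Jw}{\delta}.
\]
By Lemma~\ref{lem:chain}, this exceeds the number of nodes in the complete chain.

\paragraph{Answering Requests.}
Before the first round, the adversary fixes the seed edges, places layer $1$, and announces that all pool nodes have degree $d$. It maintains the following invariant before round $i$: layers $1,\dots,i$ have been placed, no node of layer $i$ is open, and every open pool node outside these layers has $3b$ drains.

Under this invariant the graph can be completed in two ways. We give $3b$ drains to each remaining pool node outside the chain, and end the chain at layer $i$ with either ending. Both completions agree with everything revealed so far. In particular, the request in round $i$ is one that the algorithm makes on an actual instance, so it respects the budget.

In round $i<T$, the adversary first reads the request. It then places layer $i+1$ on pool nodes that are in no earlier layer and have not been requested in this or any earlier round. The count above shows that there are enough of them. Each requested pool node outside the chain receives $3b$ drains. All edges at requested nodes are now determined, so the adversary can answer, and the invariant is restored.

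\paragraph{Forcing $T$ Rounds.}
For each $i\le T$, the two completions available before round $i$ require different answers by Lemma~\ref{lem:chain}. The algorithm therefore cannot stop at that point. It takes at least $T$ rounds on the completion drained at layer $T$, where $\pi^*=M/N\ge\alpha$.
\end{proof}

For larger $\varepsilon$ we can replace the chain by a single path. The adversary then needs only two spare nodes, and the bound becomes linear.

\begin{theorem}
\label{thm:path}
Let $\varepsilon\ge2$ and $N\ge30\varepsilon$. Every deterministic decider that always explores volume at most $N/\varepsilon$ takes at least $\lfloor N/(30\varepsilon)\rfloor$ rounds on some instance with seed volume $N$, maximum degree $3$, and $\pi^*\ge1/(3\varepsilon)$.
\end{theorem}
\begin{proof}
Let $M\in[N/(3\varepsilon)+3,\,N/(3\varepsilon)+5)$ have the parity of $N$. Then $3M\le N/2+15\le N$, and $3\sigma=1+\delta$ with $0<\delta<15\varepsilon/N\le1/2$. Use a pool of $M-1$ nodes of degree $3$, each with one seed edge, and give the last seed edge to a pool node $v_1$. The budget pays for at most $N/(3\varepsilon)$ pool nodes, so at least two are never requested.

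The adversary maintains a path $v_1,\dots,v_i$ in which only $v_i$ is unopened, and $v_i$ has one undetermined edge. When a round requests $v_i$, that edge is joined to a pool node $v_{i+1}$ that has not been requested in this or any earlier round. Requested pool nodes off the path receive two drains.

After fewer than $\lfloor N/(30\varepsilon)\rfloor$ rounds we have $i\le N/(30\varepsilon)$, and so $i\delta<1/2$. Give two drains to each remaining pool node off the path. If the free edge of $v_i$ leads to a drain, there is a routing in which $v_j$ forwards $1-j\delta$ units, so $\pi^*=M/N\ge1/(3\varepsilon)$. If it leads to a leaf $z$, the set $X=\{v_1,\dots,v_i,z\}$ has edges only to $R$, and
\[
\sigma\,\vol(X)=i(1+\delta)+\sigma<i+1=e(X,R).
\]
In that case $R$ is not optimal. Both graphs agree with the answers given, so the algorithm cannot stop yet on the first of them.
\end{proof}

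\section{The Threshold Procedure}
The slow examples consist of nodes whose sink arcs are almost full. We obtain matching upper bounds by opening such nodes early.

\subsection{Opening Nodes by Load}
Given a flow $f$ in $H(A,\lambda)$, the \emph{load} of a node $v\notin R$ is $x_v=f(v,t)/(\varepsilon d_v)\in[0,1]$. The node is \emph{saturated} if $x_v=1$. Each $v\notin R$ has a threshold $\theta_v\in(0,1]$, and Algorithm~\ref{alg:threshold} opens $v$ once its load reaches $\theta_v$. We consider two rules:
\begin{itemize}
\item the \emph{fixed rule} sets $\theta_v=1/(1+\eta)$ for a given $\eta>0$;
\item the \emph{random rule} draws the $\theta_v$ independently and uniformly from $(0,1]$.
\end{itemize}
An open node does not join $A$ until it is saturated. Until then its threshold has no effect on the flow, which is what makes the random rule easy to analyze.

\begin{algorithm}[h]
\caption{\alg{Threshold Procedure}}
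\label{alg:threshold}
\begin{algorithmic}
\STATE \textbf{Input:} $R$, $R_s$, $(p_r)$, $\varepsilon$, thresholds $(\theta_v)$
\STATE $A\leftarrow R$, $f\leftarrow0$
\FOR{phase $i=0,1,2,\dots$}
\REPEAT
\STATE add every saturated open node to $A$
\STATE $S_{best}\leftarrow\arg\min_{S\subseteq A}\pi_R(S)$, \ $\lambda\leftarrow\pi_R(S_{best})$
\STATE augment $f$ along shortest $s$-$t$ paths to a maximum flow of $H(A,\lambda)$
\UNTIL{every saturated open node is in $A$}
\STATE $W_i\leftarrow$ the saturated nodes that are not open
\STATE \textbf{if} $W_i=\emptyset$ \textbf{then return} $S_{best}$ and $\lambda$
\STATE in one round, open every unopened $v$ with $x_v\ge\theta_v$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties are broken by a rule that depends only on $A$, $\lambda$, $f$, and the network. The set $S_{best}$ can be found by the outer loop of \alg{FlowSeed}, with $V\setminus A$ merged into the sink. This needs no further access to $G$. A node of positive load is adjacent to $A$, so every round is legal.

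As the algorithm runs, $A$ grows and $\lambda$ does not increase, so $f$ remains feasible. An augmenting path never leaves $t$, so loads never decrease. Finally, $F_{A,\lambda}(S_{best})=N$, which bounds the flow value:
\begin{equation}
\label{eq:budget}
|f|=\varepsilon\sum_{v\notin R}d_vx_v\le N .
\end{equation}
In particular $\vol(A)\le N+N/\varepsilon$, so every flow computation is on a graph of size $O(N+N/\varepsilon)$.

\subsection{Volume and Round Guarantees}
Let $x_v^{(i)}$ be the load at the end of phase $i$, with $x_v^{(-1)}=0$. Define the \emph{deficit}
\[
\Delta_i=N-\varepsilon\sum_{v\notin R}d_vx_v^{(i)}\ge0 .
\]
For indices beyond the last phase, keep the final loads and set $W_i=\emptyset$. We first show that a large deficit forces $W_i$ to be large.

\begin{lemma}
\label{lem:deficit}
For every $i\ge0$ we have $\vol(W_i)\ge\pi^*\Delta_i$. Moreover, Algorithm~\ref{alg:threshold} is exact for all thresholds.
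\end{lemma}
\begin{proof}
At the end of phase $i$, let $S$ be the source side of a minimum cut in $H(A,\lambda)$. All nodes of $S\setminus R$ are saturated, so $S\setminus A\subseteq W_i$. Removing these nodes from $S$ raises $\cut_A$ by at most $\vol(W_i)$ and does not lower $\Ov$. By the choice of $\lambda$, we have $\pi_R(S\cap A)\ge\lambda$. Since $\cut_A=\cut$ on subsets of $A$,
\[
N\le F_{A,\lambda}(S\cap A)\le F_{A,\lambda}(S)+\vol(W_i)/\lambda=|f|+\vol(W_i)/\lambda .
\]
As $\lambda\ge\pi^*$, this proves the inequality. In the last phase it gives $\Delta_i=0$, so the inequality also holds for later indices.

Every round opens all of $W_i\neq\emptyset$, so the algorithm terminates. At that point $f$ has value $N$ and is feasible in $H(V,\lambda)$. Hence $F_{V,\lambda}\ge N$, and $\lambda=\pi^*$.
\end{proof}

Next we show that a large $W_i$ comes with a large drop in the deficit. Under the random rule, a node of load $x$ has been opened with probability $x$, and the flow it already holds pays for the volume. If it becomes saturated in the next phase, it lands in $W_i$ with probability $1-x$, which is exactly the load it has just gained.

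\begin{lemma}
\label{lem:progress}
Let $\beta=\eta/(1+\eta)$ for the fixed rule and $\beta=1$ for the random rule. For every $i\ge0$,
\[
\E[\Delta_{i-1}-\Delta_i]\ge\beta\varepsilon\,\E[\vol(W_i)].
\]
\end{lemma}
\begin{proof}
Since loads never decrease, a node $v\notin R$ is open during phase $i$ if and only if $\theta_v\le x_v^{(i-1)}$. Under the fixed rule, each $v\in W_i$ therefore has $x_v^{(i)}-x_v^{(i-1)}>1-\theta_v=\beta$, and the claim follows.

For the random rule, call the sequence of values taken by $(i,A,\lambda,f)$ the \emph{trace} of the run. The trace depends on the thresholds only through tests of whether a saturated node is open. Suppose $v$ first becomes saturated in phase $i$. Throughout that phase its test is $\theta_v\le x_v^{(i-1)}$, and in later phases it is open whatever its threshold. We can therefore generate the trace by drawing $\theta_v$ only at the moment when $v$ first becomes saturated.

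Given the trace up to that moment, $v$ belongs to $W_i$ with probability $1-x_v^{(i-1)}=x_v^{(i)}-x_v^{(i-1)}$. If $v$ does not first become saturated in phase $i$, then $v\notin W_i$ and its change in load is nonnegative. Hence
\[
\Pr[v\in W_i]\le\E\bigl[x_v^{(i)}-x_v^{(i-1)}\bigr].
\]
Multiplying by $\varepsilon d_v$ and summing over $v$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:upper}
Consider any instance, and any $\alpha$ with $1/N\le\alpha\le\pi^*$. The value $\alpha$ need not be known to the algorithm.
\begin{enumerate}
\item[(a)] With the fixed rule, Algorithm~\ref{alg:threshold} explores volume at most $(1+\eta)N/\varepsilon$ and takes at most $\bigl(1+\frac{1+\eta}{\eta\alpha\varepsilon}\bigr)(1+\ln(\alpha N))$ rounds.
\item[(b)] With the random rule, its expected explored volume is at most $N/\varepsilon$, and its expected number of rounds is at most $\bigl(1+\frac1{\alpha\varepsilon}\bigr)(1+\ln(\alpha N))$. If all degrees are at most $D$, then for every $\eta>0$ the volume exceeds $(1+\eta)N/\varepsilon$ with probability at most $\varepsilon D/(\eta^2N)$.
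\end{enumerate}
\end{theorem}
\begin{proof}
Let $x_v$ denote the final loads.

\paragraph{Bounding the Volume.}
The explored volume is at most $Z=\sum_{v\notin R}d_v\mathbf 1[\theta_v\le x_v]$. Under the fixed rule, \eqref{eq:budget} gives $Z\le(1+\eta)\sum_vd_vx_v\le(1+\eta)N/\varepsilon$.

Under the random rule, condition on the entire trace. The thresholds of unsaturated nodes have not been drawn, so they are still independent and uniform. For saturated nodes the indicator equals $1=x_v$. Thus $Z$ has conditional mean $\sum_vd_vx_v\le N/\varepsilon$ and conditional variance at most $\sum_vd_v^2x_v\le DN/\varepsilon$. The tail bound follows from Chebyshev's inequality.

\paragraph{Bounding the Rounds.}
Put $\tau=\beta\alpha\varepsilon$. Lemmas~\ref{lem:deficit} and~\ref{lem:progress} give $\E\Delta_{i-1}\ge(1+\tau)\,\E\Delta_i$. Since $\Delta_{-1}=N$, we obtain $\E\Delta_{k-1}\le N(1+\tau)^{-k}$. For $k=\lceil\ln(\alpha N)/\ln(1+\tau)\rceil$ this is at most $1/\alpha$.

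There is one round for each nonempty $W_i$, and such a set has volume at least $1$. By Lemma~\ref{lem:progress}, the expected number of rounds is at most
\[
k+\sum_{i\ge k}\E[\vol(W_i)]\le k+\frac{\E\Delta_{k-1}}{\beta\varepsilon}\le k+\frac1\tau\le\Bigl(1+\frac1\tau\Bigr)\bigl(1+\ln(\alpha N)\bigr).
\]
The last step uses $\ln(1+\tau)\ge\tau/(1+\tau)$.
\end{proof}

\begin{corollary}
\label{cor:tight}
Let $(\alpha,\varepsilon)$ be admissible, and measure rounds in the worst case over instances with seed volume $N$ and $\pi^*\ge\alpha$.
\begin{enumerate}
\item[(a)] If $0<\eta\le1$ and $\alpha N\ge(\eta\alpha\varepsilon)^{-4}$, the best deterministic exact algorithm that always explores volume at most $(1+\eta)N/\varepsilon$ takes $\Theta(\log(\alpha N)/(\eta\alpha\varepsilon))$ rounds.
\item[(b)] If $\alpha N\ge8$, the best randomized exact algorithm takes $\Theta(\log(\alpha N)/(\alpha\varepsilon))$ expected rounds, whether its expected volume is limited to $N/\varepsilon$ or is unlimited.
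\end{enumerate}
The implied constants are absolute.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. Theorem~\ref{thm:any} gives the lower bound in (b), and in (a) when $\eta>1/32$. When $\eta\le1/32$, use Theorem~\ref{thm:det} and note that $\eta^2\alpha^3\varepsilon^2N\ge\sqrt{\alpha N}$.
\end{proof}

Randomness helps most in the setting of Theorem~\ref{thm:path}. There every deterministic decider with volume $N/\varepsilon$ needs $\Omega(N/\varepsilon)$ rounds, while the random rule takes at most $4(1+\ln(N/(3\varepsilon)))$ in expectation.

\subsection{Replacing a Single Call of the Meta-Procedure}
Algorithm~\ref{alg:threshold} may solve several flow problems between rounds. For the task of a single call, the fixed rule needs only one. Hold $\lambda$ at the score of some set, let $A$ contain all open nodes, and augment $f$ once per phase. When $W_i=\emptyset$, return a minimum cut of $H(A,\lambda)$.

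The analysis carries over with deficit $\min F_{V,\lambda}-|f|$, which starts at no more than $N$. The proof of Lemma~\ref{lem:deficit} gives $\vol(W_i)\ge\lambda\Delta_i$, because $F_{A,\lambda}(S\cap A)\ge\min F_{V,\lambda}$. The arguments for the fixed rule in Lemma~\ref{lem:progress} and Theorem~\ref{thm:upper} are unchanged. With $\eta=1$, the call explores volume at most $2N/\varepsilon$ and solves at most $1+(1+2/(\lambda\varepsilon))(1+\ln(\lambda N))$ flow problems. For fixed $\alpha$ and $\varepsilon$ this is $O(\log N)$ on the instances of Theorem~\ref{thm:meta}, where the meta-procedure solves $\Omega(N)$.

\section{Conclusions and Future Work}
The volume bound of the \alg{FlowSeed} meta-procedure is asymptotically optimal for exact algorithms, and meeting it deterministically costs polynomially many rounds. For fixed admissible parameters, a logarithmic number of rounds suffices if we allow a constant factor more volume, or if we randomize and ask for the same volume in expectation.

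Some questions remain. For small $\varepsilon$ and a volume budget of exactly $N/\varepsilon$, our deterministic lower bound is $\Omega(\sqrt{\alpha N})$, and we do not know whether it can be made linear. The threshold procedure uses the flow on the sink arcs, whereas the meta-procedure needs only minimum cuts, so it would be useful to have a version of the random rule that works with a black-box cut solver. Finally, our results are worst-case guarantees, and we have not measured how many rounds early opening saves on real networks.

\begin{thebibliography}{9}
\bibitem{AAABN06}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
A general approach to online network optimization problems.
\emph{ACM Transactions on Algorithms}, 2(4), 2006.

\bibitem{AL08}
R.~Andersen and K.~J. Lang.
An algorithm for improving graph partitions.
In \emph{SODA}, 2008.

\bibitem{FLGM23}
K.~Fountoulakis, M.~Liu, D.~F. Gleich, and M.~W. Mahoney.
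Flow-based algorithms for improving clusters: A unifying framework, software, and performance.
\emph{SIAM Review}, 65(1), 2023. arXiv:2004.09608.

\bibitem{LR04}
K.~Lang and S.~Rao.
A flow-based method for improving the expansion or conductance of graph cuts.
In \emph{IPCO}, 2004.

\bibitem{OZ14}
L.~Orecchia and Z.~A. Zhu.
Flow-based algorithms for local graph clustering.
In \emph{SODA}, 2014. arXiv:1307.2855.

\bibitem{SW19}
T.~Saranurak and D.~Wang.
Expander decomposition and pruning: Faster, stronger, and simpler.
In \emph{SODA}, 2019.

\bibitem{VBK20}
N.~Veldt, A.~R. Benson, and J.~Kleinberg.
Minimizing localized ratio cut objectives in hypergraphs.
In \emph{KDD}, 2020. arXiv:2002.09441.

\bibitem{VGM16}
N.~Veldt, D.~F. Gleich, and M.~W. Mahoney.
A simple and strongly-local flow-based method for cut improvement.
In \emph{ICML}, 2016. arXiv:1605.08490.

\bibitem{VKG19}
N.~Veldt, C.~Klymko, and D.~F. Gleich.
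Flow-based local graph clustering with better seed set inclusion.
In \emph{SDM}, 2019. arXiv:1811.12280.
\end{thebibliography}
\end{document}
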